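\documentclass{article}

\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Rsetp}{\mathbb{R}_{>0}}
\newcommand{\smp}{\mathcal{M}}
\newcommand{\ta}{\mathcal{A}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\runs}{\mathcal{R}}
\newcommand{\probm}{\mathcal{P}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dme}{\mathbf{d}}
\newcommand{\cme}{\mathbf{c}}
\newcommand{\maxb}{B_{\max}}
\newcommand{\out}{\mathit{out}}

\begin{document}

\title{Limit Frequencies of Deterministic Timed Automata over
Semi-Markov Processes:\\ A Proof without Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

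\begin{abstract}
Br\'azdil, Kr\v{c}\'al, K\v{r}et\'{\i}nsk\'y, Ku\v{c}era, and \v{R}eh\'ak
proved that when a deterministic timed automaton observes a finite-state
semi-Markov process with suitable delay densities, the limit frequencies of
its locations almost surely exist and belong to a fixed finite set. We give a
short proof of this theorem. It rests on one counting argument: a stretch of
input that lasts longer than every guard constant leaves the automaton with
only finitely many possibilities, wherever it started. The pigeonhole
principle and Birkhoff's ergodic theorem do the rest. Neither the region graph
nor the theory of general state space Markov chains is used, and the delays
may have arbitrary distributions on the positive reals. The same proof covers
time-weighted frequencies if the delays have finite means.
\end{abstract}

\section{Introduction}

A semi-Markov process (SMP) is a finite Markov chain whose transitions take a
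random amount of time. Many performance characteristics of such a process,
for example the proportion of requests served before a deadline, involve the
total duration of several transitions. Br\'azdil et al.~\cite{BKKKR} proposed
to specify them by deterministic timed automata (DTA)~\cite{AD}. A DTA $\ta$
reads a run of the process, and one records the long-run share of steps (the
\emph{discrete measure} $\dme^\ta$) or of time (the \emph{timed measure}
$\cme^\ta$) spent in each location. The main theorem of~\cite{BKKKR} says that
the limits defining $\dme^\ta$ exist almost surely, and that outside a null
set they take only finitely many values. It assumes that every delay has a
density supported on an interval with integer bounds and locally bounded away
from zero there.

Two small examples show what a proof has to accommodate. Take an SMP with one
state and delays uniform on $[0,2]$. Let $\ta_1$ have no clocks and alternate
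between two locations. Then the frequencies exist, although the distribution
of the current location does not converge. Let $\ta_2$ compare the first delay
with~$1$ and, depending on the result, enter one of two absorbing locations.
Then the frequencies are random, although the SMP is strongly connected.

\emph{The contribution of this paper} is a short proof of that theorem. It
works for every finite-state SMP with positive delays, whatever their
distributions, so fixed delays are allowed as well. For every such SMP and
every DTA $\ta$ we show the following.
\begin{enumerate}
\item[(1)] The measure $\dme^\ta$ is well-defined for almost all runs.
\item[(2)] Outside a null set, $\dme^\ta$ takes finitely many values.
\item[(3)] If the delays have finite means, both claims hold for $\cme^\ta$.
\end{enumerate}
The paper~\cite{BKKKR} goes on to approximate these values, using their link
to the bottom components of the region graph. We do not reprove that link or
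the approximation algorithm.

\emph{Proof techniques.} The proof in~\cite{BKKKR} treats the product of the
SMP and the DTA as a Markov chain with uncountably many states. It shows that
a bottom component of the region graph is reached almost surely, removes the
clocks that are never reset, and splits the component according to its period.
Its central step is a uniform lower bound on an iterated transition kernel.
This bound comes from a five-stage path that steers the fractional parts of
the clocks, followed by a volume estimate around the path. The law of large
numbers for Harris chains then applies.

We need none of these steps. We launch a copy of the product at every integer
$i$, negative ones included, and drive all copies by the same random choices.
A clock either shows the time elapsed since one of the last few transitions or
is too large to matter. Hence the infinitely many copies present at a given
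moment occupy only finitely many configurations. Call a configuration
\emph{crowded} if it holds infinitely many copies. Each step maps the crowded
configurations bijectively onto the new crowded configurations, and so
preserves the uniform distribution on them. This is all that Birkhoff's
theorem requires. In both examples above there are two crowded configurations;
$\ta_1$ swaps them and $\ta_2$ keeps them in place. Periodicity and multiple
limits thus need no separate treatment.

\emph{Related work.} Frequencies in single-ticking generalized semi-Markov
processes are studied in~\cite{BKKR}, again by means of regions, separated
clock values, and lower bounds on the kernel; see also the
thesis~\cite{Krcal}. The paper~\cite{BKKR} also exhibits a process with two
fixed-delay events whose frequencies do not exist. This does not conflict with
our result, because there the timers trigger transitions, whereas the clocks
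of a DTA only observe them. Reachability and $\omega$-regular properties of
such models are treated through attractors and abstractions in~\cite{BBBC}.

The probabilistic ideas we use are known. Starting a system in the remote past
goes back to Loynes~\cite{Loynes}. Driving many copies by common randomness
underlies the method of renovating events~\cite{BF} and coupling from the
past~\cite{PW}, where the copies are required to merge into one. For copies
that need not merge, stationary versions on an enlarged probability space were
built by Lisek~\cite{Lisek} and, for loss queues, by Neveu and Flipo. Closest
to our argument is the work of Moyal~\cite{Moyal}, who equips a finite random
set of constant size with the uniform distribution.
Lemma~\ref{lem:crowded}(b) and the map $\Theta$ of Section~\ref{sec:finish}
are a version of this construction, which we prove in full. That long delays
erase the clocks which are not reset is used already in~\cite{BKKKR}, along
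specially chosen paths. What we add is the count in Lemma~\ref{lem:finite},
which holds along every sufficiently long path, and the observation that this
count suffices for the theorem.

\section{Preliminaries}

We write $\Nset$, $\Nset_0$, and $\Rsetp$ for the positive integers, the
non-negative integers, and the positive reals. Measurability refers to Borel
and product $\sigma$-fields. The models are those of~\cite{BKKKR}, except that
we admit more delay distributions.

\subsection{Semi-Markov processes}

\begin{definition}
An \emph{SMP} $\smp=(S,\mathbf{P},\mathbf{D},\alpha_0)$ consists of a finite
set $S$ of states, a distribution $\mathbf{P}(s)$ on $S$ for each $s\in S$, a
\emph{delay distribution} $\mathbf{D}(s,s')$ on $\Rsetp$ for all $s,s'\in S$,
and an initial distribution $\alpha_0$ on $S$.
\end{definition}

Let $\mu_s$ be the distribution on $S\times\Rsetp$ given by
\[
  \mu_s(\{s'\}\times I)=\mathbf{P}(s)(s')\cdot\mathbf{D}(s,s')(I).
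\]
A \emph{run} $\sigma=s_0\,t_0\,s_1\,t_1\cdots$ is generated by drawing $s_0$
from $\alpha_0$ and then successively drawing $(s_{i+1},t_i)$ from
$\mu_{s_i}$. The resulting probability measure on runs is $\probm$.

We call $\smp$ \emph{regular} if every delay distribution has a density that
vanishes outside an interval $[\ell,u]$ or $[\ell,\infty)$, with $\ell<u$ in
$\Nset_0$, and has a positive lower bound on each compact subinterval. These
are the SMPs considered in~\cite{BKKKR}.

\subsection{Deterministic timed automata}

A \emph{valuation} $\nu$ assigns a non-negative real to each clock of a finite
set $\calX$. The valuation $\nu[X{:=}0]$ results from setting the clocks of
$X\subseteq\calX$ to zero. Sums and minima of a valuation and a number are
taken clock by clock. A \emph{guard} is a finite conjunction of constraints
$x\bowtie c$ with $x\in\calX$, ${\bowtie}\in\{<,\leq,>,\geq\}$, and
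$c\in\Nset_0$.

\begin{definition}
A \emph{DTA} $\ta=(Q,\Sigma,\calX,{\longrightarrow},q_0)$ consists of finite
sets of locations, letters, clocks, and edges, and an initial location. An
edge is a tuple $(q,a,g,X,q')$, where $q,q'\in Q$, $a\in\Sigma$, $g$ is a
guard, and $X\subseteq\calX$. For all $q$, $a$, and $\nu$, exactly one edge of
the form $(q,a,g,X,q')$ is \emph{enabled}, meaning that $\nu$ satisfies~$g$.
\end{definition}

The automaton starts in $(q_0,\mathbf{0})$. A letter $a$ takes it from
$(q,\nu)$ to $(q',\nu[X{:=}0])$ along the enabled edge, and a delay $t$ takes
it from $(q,\nu)$ to $(q,\nu+t)$. Given a labeling $L:S\to\Sigma$, the
automaton observes a run $\sigma$ by reading
$L(s_0)\,t_0\,L(s_1)\,t_1\cdots$. Let $Q^i$ be its location just after reading
$L(s_i)$, and let $T^i=t_i$. For $q\in Q$ we put
\[
  \dme^\ta_q(\sigma)=\lim_{n\to\infty}\frac{\sum_{i=1}^n[Q^i=q]}{n},
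  \qquad
  \cme^\ta_q(\sigma)=\lim_{n\to\infty}
     \frac{\sum_{i=1}^n T^i\cdot[Q^i=q]}{\sum_{i=1}^n T^i},
\]
where $[\,\cdot\,]$ denotes the indicator. Each of the tuples
$\dme^\ta=(\dme^\ta_q)_{q\in Q}$ and $\cme^\ta=(\cme^\ta_q)_{q\in Q}$ is
\emph{well-defined} for $\sigma$ if all of its limits exist.

\section{DTA Measures over SMPs}

Fix an SMP $\smp$, a DTA $\ta$, and a labeling $L$. Let $\maxb$ be the largest
constant in the guards of $\ta$, or $0$ if there is none. For regular $\smp$,
the two items below form Theorem~3.1 of~\cite{BKKKR}.

\begin{theorem}\label{thm:main}
~
\begin{enumerate}
\item The measure $\dme^\ta$ is almost surely well-defined.
\item There are finitely many disjoint sets of runs $\runs_1,\ldots,\runs_k$,
  with positive probabilities that sum to one, such that $\dme^\ta$ equals a
  constant tuple $D_j$ on each $\runs_j$.
\end{enumerate}
If $\smp$ is regular, one can take
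$k\leq|S|\cdot|Q|\cdot(\maxb+2)^{|\calX|}$.
\end{theorem}

The proof also yields the timed version.

\begin{corollary}\label{cor:timed}
If all delay distributions have finite means, then Theorem~\ref{thm:main}
holds with $\cme^\ta$ in place of $\dme^\ta$.
\end{corollary}

Finite means are implicit in the corresponding corollary of~\cite{BKKKR},
whose proof computes with expected delays. Appendix~\ref{app:timed} derives
Corollary~\ref{cor:timed} and shows that this hypothesis cannot be omitted.

After recalling the ergodic theorem, we write the product of $\smp$ and $\ta$
as a composition of independent random maps and show that long compositions
have finite images (Lemma~\ref{lem:finite}). We then show that the crowded
configurations are permuted (Lemma~\ref{lem:crowded}), and apply the ergodic
theorem to them (Proposition~\ref{prop:means}).

\subsection{The ergodic theorem}

The only results we quote in the proof are two textbook facts (see,
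e.g.,~\cite{Billingsley}). Note that the first does not require ergodicity.

\begin{theorem}\label{thm:ergodic}
~
\begin{enumerate}
\item \textbf{[Birkhoff]} Let $\Theta$ be a measure-preserving map of a
  probability space, and let $h$ be an integrable function with values in
  $\Rset^N$. Then $\frac1n\sum_{j=0}^{n-1}h\circ\Theta^j$ converges almost
  surely to a finite limit $h^*$, and $h^*\circ\Theta=h^*$ almost surely.
\item \textbf{[Ergodicity of the shift]} The shift $\theta$ of an i.i.d.\
  sequence indexed by $\Zset$ is measure-preserving, and every random vector
  $Y$ with $Y\circ\theta=Y$ almost surely is almost surely constant.
\end{enumerate}
\end{theorem}

\subsection{The product process}

Put $B=\maxb+\frac12$. Stopping every clock at $B$ does not change the edges
taken by~$\ta$. Indeed, $\nu$ and $\min(\nu,B)$ satisfy the same guards, and
$\min(\min(\nu,B)+t,B)=\min(\nu+t,B)$. We therefore work with the set of
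\emph{configurations}
\[
  \Gamma=S\times Q\times[0,B]^{\calX}.
\]

A \emph{draw} $e$ prescribes a successor and a delay for every state at once.
That is, $e$ belongs to $E=(S\times\Rsetp)^S$, which carries the distribution
$\bigotimes_{s\in S}\mu_s$. For $z=(s,q,\nu)\in\Gamma$, let $e(s)=(s',t)$ and
let $(q,L(s),g,X,q')$ be the edge enabled at $\nu$. The next configuration and
the \emph{output} are
\[
  F_e(z)=\bigl(s',\,q',\,\min(\nu[X{:=}0]+t,\,B)\bigr),
  \qquad \out_e(z)=(q',t).
\]
Both are measurable in $(e,z)$.

Let $\omega=(\omega_i)_{i\in\Zset}$ be a sequence of independent draws, one
for each \emph{round}~$i$. We write $\PP$ for its law on $\Omega=E^{\Zset}$,
and $\theta$ for the shift, $(\theta\omega)_i=\omega_{i+1}$. For $i\leq j$ put
\[
  F_{i,j}=F_{\omega_{j-1}}\circ\cdots\circ F_{\omega_i},
\]
where $F_{i,i}$ is the identity. The \emph{trajectory of $z$ from round $i$}
is in $F_{i,j}(z)$ in each round $j\geq i$, and there it outputs
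$\out_{\omega_j}(F_{i,j}(z))$.

For $i\in\Zset$ and $s\in S$, the \emph{copy} $(i,s)$, \emph{launched} in
round $i$, is the trajectory of $(s,q_0,\mathbf{0})$ from round $i$. We write
$Z^{i,s}_j=F_{i,j}(s,q_0,\mathbf{0})$. Each draw is independent of the earlier
ones, so the copy $(0,s)$ simulates $\smp$ started in $s$, and its outputs
have the law of $(Q^j,T^j)_{j\geq0}$ for that initial state.

\subsubsection{Long compositions have finite images}

Let $\tau_i>0$ be the smallest of the $|S|$ delays in $\omega_i$.

\begin{lemma}\label{lem:finite}
If $\omega\in\Omega$ and $m\in\Nset$ satisfy
$\tau_{-m}+\cdots+\tau_{-1}\geq B$, then
\[
  |F_{-m,0}(\Gamma)|\ \leq\ |S|\cdot|Q|\cdot(m+1)^{|\calX|}.
\]
\end{lemma}

\begin{proof}
Follow the trajectory of $z\in\Gamma$ from round $-m$. Record the state of
$z$, the location of $F_{-m,0}(z)$, and, for each clock, the last of the
rounds $-m,\ldots,-1$ in which it is reset, or ``none''. There are at most
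$|S|\cdot|Q|\cdot(m+1)^{|\calX|}$ records, so it suffices to check that the
record determines $F_{-m,0}(z)$.

As $\omega$ is fixed, the state of $z$ determines all later states and the
delays $t_{-m},\ldots,t_{-1}$. A clock last reset in round $i$ ends with the
value $\min(t_i+\cdots+t_{-1},B)$. A clock that is not reset ends with the
value $B$, because the delays sum to at least $B$. The final location is part
of the record.
\end{proof}

\subsubsection{Crowded configurations}

\begin{definition}
A configuration $z$ is \emph{crowded} in round $j$ if $Z^{i,s}_j=z$ for
infinitely many copies $(i,s)$ with $i\leq j$. The set of these configurations
is $H_j=H_j(\omega)$.
\end{definition}

Shifting $\omega$ only renumbers the rounds and the copies, so
$H_j(\omega)=H_0(\theta^j\omega)$.

To list $H_0$ measurably, fix an enumeration of the copies $(i,s)$ with
$i\leq0$. Call a copy a \emph{leader} if in round $0$ it shares its
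configuration with infinitely many copies, but with none that precedes it in
the enumeration. This is a countable Boolean combination of events of the form
$Z^{i,s}_0=Z^{i',s'}_0$. Hence the number $|H_0|$ of leaders is measurable,
and so is the configuration $z_a(\omega)$ of the $a$-th leader in round~$0$.

\begin{lemma}\label{lem:crowded}
There is a constant $r\in\Nset$ such that almost surely, for all $j\in\Zset$,
\begin{enumerate}
\item[(a)] $Z^{i,s}_j\in H_j$ for all but finitely many copies $(i,s)$ with
  $i\leq j$;
\item[(b)] $|H_j|=r$, and $F_{\omega_j}$ maps $H_j$ bijectively onto
  $H_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $\tau_i$ are positive and i.i.d., so almost surely
$\tau_{-1}+\tau_{-2}+\cdots=\infty$ and Lemma~\ref{lem:finite} applies for
some $m$. In round $0$, the copies with $i\leq-m$ then lie in the finite set
$F_{-m,0}(\Gamma)$, and only $m|S|$ other copies have been launched. Thus
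finitely many configurations are occupied in round $0$. By shift invariance,
this holds almost surely in every round. The pigeonhole principle gives~(a),
and each $H_j$ is finite and nonempty.

Copies that meet stay together, so $F_{\omega_j}(H_j)\subseteq H_{j+1}$.
Conversely, a configuration of $H_{j+1}$ holds infinitely many copies, and
by~(a) one of them was in $H_j$ in round $j$. Hence
$F_{\omega_j}(H_j)=H_{j+1}$. In particular $|H_1|\leq|H_0|$. These two
variables have the same distribution, so they are equal almost surely. As
$|H_1|=|H_0|\circ\theta$, Theorem~\ref{thm:ergodic}(2) shows that $|H_0|$, and
with it every $|H_j|$, almost surely equals a constant $r$. A surjection
between two sets of size $r$ is a bijection.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:main}}\label{sec:finish}

The next statement serves for both the discrete and the timed measure.

\begin{proposition}\label{prop:means}
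Let $f:Q\times\Rsetp\to\Rset^N$ be measurable, with each $f(q,\cdot)$
integrable under each delay distribution. There is a set $V\subseteq\Rset^N$
with $|V|\leq r$ such that, for almost all runs of $\smp$, the averages
$\frac1n\sum_{i=1}^n f(Q^i,T^i)$ converge to an element of $V$.
\end{proposition}

\begin{proof}
The \emph{mean} of a trajectory is the limit, if it exists, of the average of
$f$ over its first $n$ outputs. Dropping finitely many initial outputs affects
neither its existence nor its value. So it suffices to find $V$ such that each
copy $(0,s)$ almost surely has a mean in $V$. We restrict $\Omega$ to the
shift-invariant set of probability one on which the conclusions of
Lemma~\ref{lem:crowded} hold.

\emph{Step 1: Crowded configurations have means.} By
Lemma~\ref{lem:crowded}(b), the equation
\[
  F_{\omega_0}(z_a(\omega))=z_{\pi_\omega(a)}(\theta\omega)
\]
defines a permutation $\pi_\omega$ of $\{1,\ldots,r\}$, measurable in
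$\omega$. Equip $\Omega\times\{1,\ldots,r\}$ with the product of $\PP$ and the
uniform distribution, and put
\[
  \Theta(\omega,a)=(\theta\omega,\pi_\omega(a)),
  \qquad
  h(\omega,a)=f\bigl(\out_{\omega_0}(z_a(\omega))\bigr).
\]
For an event $A\subseteq\Omega$, the set $\Theta^{-1}(A\times\{b\})$ consists
of exactly one pair $(\omega,a)$ for each $\omega\in\theta^{-1}A$, and so has
measure $\PP(A)/r$. Hence $\Theta$ is measure-preserving. The function $h$ is
integrable, since $\|h\|$ is at most the sum of $\|f(q,t)\|$ over all $q\in Q$
and the $|S|$ delays $t$ in $\omega_0$.

By induction on $j$, we have $\Theta^j(\omega,a)=(\theta^j\omega,b)$, where
$z_b(\theta^j\omega)=F_{0,j}(z_a(\omega))$. Thus $h(\Theta^j(\omega,a))$ is
the value of $f$ at the output in round $j$ of the trajectory of $z_a(\omega)$
from round $0$. By Theorem~\ref{thm:ergodic}(1), for almost all $\omega$ and
all $a$, this trajectory has a mean $h^*(\omega,a)$, and
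\begin{equation}\label{eq:inv}
  h^*(\theta\omega,\pi_\omega(a))=h^*(\omega,a).
\end{equation}

\emph{Step 2: The set of these means is not random.} Let $Y(\omega)$ be the
list $h^*(\omega,1),\ldots,h^*(\omega,r)$, sorted lexicographically.
By~\eqref{eq:inv}, $Y\circ\theta=Y$ almost surely. By
Theorem~\ref{thm:ergodic}(2), $Y$ almost surely equals a constant list. Let
$V$ be the set of its entries.

\emph{Step 3: Every copy has a mean in $V$.} Fix $s\in S$, and let $p$ be the
probability that the copy $(-n,s)$ has a mean in $V$. By shift invariance, $p$
is the same for all $n\in\Nset_0$. By Steps~1 and~2, almost surely every copy
that is in $H_0$ in round $0$ has a mean in $V$. Therefore
\[
  p\ \geq\ \PP\bigl(Z^{-n,s}_0\in H_0\bigr)\qquad\text{for all }n.
\]
By Lemma~\ref{lem:crowded}(a), almost surely $Z^{-n,s}_0\in H_0$ for all large
$n$, so the right-hand side tends to $1$. Hence $p=1$.
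\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:means} to $f(q,t)=\mathbf{u}_q$, the unit vector
of $\Rset^Q$ indexed by $q$. It says that almost surely $\dme^\ta$ is
well-defined and belongs to $V$. Let $D_1,\ldots,D_k$ be the elements of $V$
taken with positive probability, and let $\runs_j$ be the set of runs with
$\dme^\ta=D_j$. This proves both items, with $k\leq r$.

For the explicit bound, let $\smp$ be regular and put $m=\maxb+1$, so that
$B/m<1$. Every delay density is positive on some interval $[\ell,\ell+1]$ with
$\ell\in\Nset_0$. So with positive probability all of
$\tau_{-m},\ldots,\tau_{-1}$ exceed $B/m$, and then Lemma~\ref{lem:finite}
applies. Since $H_0\subseteq F_{-m,0}(\Gamma)$ and $|H_0|=r$ almost surely, we
obtain $r\leq|S|\cdot|Q|\cdot(\maxb+2)^{|\calX|}$.
\end{proof}

\section{Conclusions}

Over a finite-state SMP with positive delays, the discrete measure of a DTA
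almost surely exists and lies in a fixed finite set because long stretches of
input act on the configurations as maps with finite image. No assumption on
the shape of the delay distributions is involved. The argument provides no
rate of convergence. It would be interesting to know whether it can be made
quantitative, and whether it then improves the approximation bounds
of~\cite{BKKKR} for regular SMPs.

\appendix

\section{Proof of Corollary~\ref{cor:timed}}\label{app:timed}

\begin{proof}
Since the delays have finite means, Proposition~\ref{prop:means} applies to
$f(q,t)=t\cdot\mathbf{u}_q$. It gives a set $V$ of at most $r$ vectors such
that for almost every run there is $v\in V$ with
\[
  \lim_{n\to\infty}\frac1n\sum_{i=1}^n T^i\cdot[Q^i=q]=v_q
  \qquad\text{for all }q\in Q.
\]
Summing over $q$ shows that $\frac1n\sum_{i=1}^nT^i$ tends to
$\sum_{q\in Q}v_q$. The delay of a copy in round $i$ is at least $\tau_i$, so
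by the strong law of large numbers this limit is almost surely at least
$\mathbb{E}\tau_0>0$. Hence $\cme^\ta$ is almost surely well-defined and
equals $v/\sum_{q\in Q}v_q$, which leaves at most $r$ values. The sets
$\runs_j$ and the bound on their number are obtained as for $\dme^\ta$.
\end{proof}

Without finite means the corollary fails, even for regular SMPs. Take one
state with the delay density $\frac12t^{-3/2}$ on $[1,\infty)$, observed by
the alternating automaton $\ta_1$ of the introduction. Among
$T^1,\ldots,T^{2n}$, consider the sum of the even-indexed delays and the sum
of the odd-indexed delays. Divided by $n^2$, they converge in law to two
independent positive stable variables of index $1/2$
\cite[Section~XIII.6]{Feller}. The share of time spent in one location during
these steps therefore has a non-degenerate limit law. The total time diverges,
so the lower and upper limits of this share are tail variables, and they are
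almost surely constant by Kolmogorov's zero-one law. If the two constants were
equal, the limit law would be degenerate. So they differ, and $\cme^{\ta_1}$
is almost surely not well-defined.

\end{document}
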